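# On the Geometric Rank of Stable Set Relaxations, the Theta Body, and the Limits of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *geometric rank* of a relaxation of a set packing problem, introduced by Brieden and Gritzmann, is the least $p$ for which the $\ell_p$-norm has a 0-1-maximizer over the relaxation. We determine up to an additive constant how small it can be made for stable sets in graphs of maximum degree $d$, in two models. The upper bounds hold for all packing problems whose sets have at most $d$ elements.

The theta body has geometric rank at most $\tau(d)+O(1)$, where
$$\tau(d)=0.2587\ldots\log d+0.0770\ldots\log\log d .$$
If the Unique Games Conjecture holds and $\mathbb{NP}\ne\mathbb{ZPP}$, then every convex relaxation with polynomial-time separation has worst-case rank at least $\tau(d)-O(1)$.

The second model consists of linear relaxations of polynomial size that are hereditary, i.e., that retain the constraints they impose on induced subgraphs. Here the optimal rank is $\log d-\log\log d+O(1)$, and on arbitrary graphs with $n$ vertices it has order $\log n$. These two results allow auxiliary variables and need no complexity assumption.

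## 1 Introduction and main results

Let $G=(V,E)$ be a graph, $\alpha(G)$ its stability number and $P_{\mathcal S}(G)$ its stable set polytope. By a *relaxation* we mean a compact convex set $P$ with
$$P\cap\{0,1\}^V\subset P_{\mathcal S}(G)\subset P\subset[0,1]^V .$$
Its *geometric rank* is
$$g(P)=\inf\Big\{p\ge1:\ \sum_{v\in V}x_v^p\le\alpha(G)\ \text{ for all }x\in P\Big\}.$$
For polytopes this is the notion of Brieden and Gritzmann [BG03]. We admit other convex sets in order to include semidefinite relaxations. A *scheme* $\mathcal P$ assigns a relaxation $P(G)$ to each graph $G$, and $g_d(\mathcal P)$ denotes the supremum of $g(P(G))$ over the graphs of maximum degree at most $d$. Throughout, $\log$ is the binary and $\ln$ the natural logarithm.

The scheme $\mathcal P_k$ of [BG03] consists of the edge inequalities and the rank inequalities of all $k$-vertex induced subgraphs. It is shown there that its geometric rank on $n$ vertices is at most $1+\log(n/k)$, and that no scheme with polynomial-time separation has bounded rank, unless $\mathbb{NP}=\mathbb{ZPP}$. A stronger assumption excludes rank $O(\sqrt{\log\log n})$. That paper asks how far tractability limits the geometric rank, and which classes of graphs admit substantially better estimates.

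We give sharp answers for the following problem, where $d\ge3$.

$d$-SetPacking. Given a family $(A_v)_{v\in V}$ of nonempty sets with at most $d$ elements each, find the maximum number of pairwise disjoint members.

This is the stable set problem in the *conflict graph*, in which $u$ and $v$ are adjacent if $A_u$ and $A_v$ meet. The *natural relaxation* is given by $x\ge0$ and $\sum_{v:\,a\in A_v}x_v\le1$ for each element $a$. Every graph of maximum degree at most $d$ is such a conflict graph: represent a vertex by its incident edges, and an isolated vertex by a private element.

The *theta body* $\mathrm{TH}(G)$ consists of all $x\in\mathbb R^V$ for which there is a symmetric matrix $X$ with
$$X_{vv}=x_v\quad(v\in V),\qquad X_{uv}=0\quad(\{u,v\}\in E),\qquad X-xx^T\succeq0 .$$
It is a relaxation, it satisfies all clique inequalities, and its weak separation problem can be solved in polynomial time [GLS93, LS91].

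Let $q=0.18668\ldots$ be the solution in $]0,1[$ of $2q(1+\ln(1/q))=1$, and put
$$\tau(d)=2q\ln d+\frac{q}{\ln(1/q)}\,\ln\ln d .$$
Our main result identifies $\tau(d)$ as the threshold for polynomial-time separation.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all $d\ge3$.*

*(a) Let $G$ be the conflict graph of an instance of $d$-SetPacking, and let $p=\tau(d)+C$. Then $(x_v^p)_{v\in V}\in P_{\mathcal S}(G)$ for every $x\in\mathrm{TH}(G)$. In particular, $g(\mathrm{TH}(G))\le\tau(d)+C$.*

*(b) Assume the Unique Games Conjecture and $\mathbb{NP}\neq\mathbb{ZPP}$. If the weak separation problem for a scheme $\mathcal P$ is solvable in polynomial time on graphs of maximum degree at most $d$, then $g_d(\mathcal P)\ge\tau(d)-C$.*

Thus, under these assumptions, no polynomial-time strengthening of the theta body lowers its worst-case rank by more than an absolute constant. This covers every fixed level of the Lasserre hierarchy. A proof of the Unique Games Conjecture [Kho02] has been announced in the preprint [Ope26]; we keep it as an explicit hypothesis. Note also that (a), with $d=n$, gives rank at most $(0.2588+o(1))\log n$ on all graphs.

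Part (b) rests on the following inapproximability result.

**Theorem 1.2.** *Assume the Unique Games Conjecture and $\mathbb{NP}\neq\mathbb{ZPP}$, and let $0<\xi<1/2$. There is a constant $C_\xi$ such that, for all sufficiently large $d$ and all $\epsilon>0$, no polynomial-time algorithm distinguishes the cases*
$$\alpha(G)\ge(\xi-\epsilon)\,n\qquad\text{and}\qquad\alpha(G)\le\frac{C_\xi\,n}{d^{\,1-2\xi}(\ln d)^{\xi}}$$
*for graphs $G$ with $n$ vertices and maximum degree at most $d$.*

The second bound has exactly the order of the stable sets that the rounding of Karger, Motwani and Sudan [KMS98], as analyzed in [HNZ02], finds in vector $(1/\xi)$-colorable graphs.

We now turn to linear programming. The *size* of a polytope is the least number of inequalities in a linear system, with arbitrary equations and auxiliary variables, whose solution set projects onto it. Size alone does not restrict the geometric rank, since the single inequality $\sum_vx_v\le\alpha(G)$ gives rank 1. We therefore call a scheme *hereditary* if
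$$x\in P(G)\quad\Longrightarrow\quad x|_S\in P(G[S])\qquad\text{for all }G\text{ and all }S\subset V .$$
In other words, an inequality that the scheme imposes on an induced subgraph is also imposed on the whole graph. The schemes $\mathcal P_k$, the clique and odd cycle relaxations, and the levels of the usual lift-and-project hierarchies are all hereditary. A scheme has *polynomial size* if, for some $r$, the size of $P(G)$ is at most $|V|^r$ for all sufficiently large graphs $G$, of whatever degree.

**Theorem 1.3.** *There is an absolute constant $C$ such that the following holds for all $d\ge3$.*

*(a) The largest geometric rank of the natural relaxation of $d$-SetPacking is $\log(d+1)$.*

*(b) After adding $x_u+x_v+x_w\le1$ for all triangles of the conflict graph, the rank is at most $\log d-\log\log d+C$. In particular, this number bounds $g_d(\mathcal P_3)$.*

*(c) Every hereditary scheme $\mathcal P$ of polynomial size satisfies $g_d(\mathcal P)\ge\log d-\log\log d-C$.*

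So $\mathcal P_3$ is already optimal in this model up to an additive constant, while the theta body is better by an asymptotic factor of about $3.86$. The last theorem shows that the bound of [BG03] for general graphs has the right order.

**Theorem 1.4.** *Let $\mathcal P$ be a hereditary scheme.*

*(a) Let $r\in\mathbb N$, and suppose that $P(G)$ has size at most $|V|^r$ for all sufficiently large $G$. Then there are arbitrarily large graphs $H$ with*
$$g(P(H))\ge\frac{\log|V(H)|}{10\log(50r)} .$$

*(b) Let $1\le k\le n$ be integers, and suppose that $P(G)$ is a polytope with at most $2^k$ facets for every $n$-vertex graph $G$. Then some graph $H$ on at most $n$ vertices has $g(P(H))\ge c\log(n/k)$, where $c>0$ is absolute.*

The polytope $P_k(G)$ has $2^{O(k\log(2n/k))}$ facets. By (b), the estimate $1+\log(n/k)$ is therefore optimal up to an absolute factor, for all $k$, among hereditary systems with equally many inequalities in the original variables. We do not settle whether polynomial-time separation alone forces rank $\Omega(\log n)$ on general graphs.

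Let us indicate what comes from earlier work. Rounding by Gaussian thresholds is due to [KMS98]. For points with equal coordinates the relevant estimate is that of [HNZ02], and [FLS04] shows that its exponent is tight for vector colorings. The geometric rank requires treating all points of the theta body, with no multiplicative loss. Theorem 1.2 starts from a reduction of Austrin, Khot and Safra [AKS11]; see also [GS11] for related bounds on graphs of small chromatic number. Their random sparsification would give the leading term of $\tau(d)$. The new step, Lemma 3.2, avoids its logarithmic loss.

The size of relaxations with a prescribed approximation ratio has been studied extensively, see [CLRS16, BFPS19] and the recent exponential bounds in [KL26, Exp26]. A large ratio does not by itself give a large geometric rank, since it may be caused by points with tiny coordinates. Theorem 1.3(c) combines the local distributions of [CMM09] with the restriction argument of [CLRS16]. For Theorem 1.4(a) we construct points of constant average value on induced subgraphs of polynomially small stability ratio. The use of locally sparse graphs in Theorem 1.4(b) goes back to [ABLT06].

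## 2 The geometric rank of relaxations of set packing polytopes

Let $G$ be the conflict graph of an instance of $d$-SetPacking. Write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Every point $x$ of the natural relaxation, and hence every point of $\mathrm{TH}(G)$, satisfies
$$x_u+x_v\le1\quad(\{u,v\}\in E),\qquad\sum_{u\in N(v)}x_u\le d(1-x_v)\quad(v\in V).\tag{2.1}$$
We begin with the linear relaxations.

*Proof of Theorem 1.3(a) and (b).* Both proofs are by induction on $|V|$. If some $v$ satisfies $\sum_{u\in N[v]}x_u^p\le1$, we may delete $N[v]$, because $\alpha(G)\ge1+\alpha(G-N[v])$.

For (a), let $p=\log(d+1)\ge2$, and let $\xi=x_v$ be a largest coordinate. By (2.1),
$$\sum_{u\in N[v]}x_u^p\le\xi^p+d(1-\xi)\min\{\xi,1-\xi\}^{p-1}.$$
On $[1/2,1]$ the right side is convex and equals 1 at both ends, cf. [BG03, Lemma 2.2]. On $[0,1/2]$ it is increasing. Hence it is at most 1. The point $(1/2,\dots,1/2)^T$ for the graph $K_{d+1}$, represented by its edges, shows that $p$ cannot be lowered.

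For (b) we use the theorem of [AKS80]: for an absolute constant $C_0$, a triangle-free graph $H$ of maximum degree at most $d$ has at most $C_0\,\alpha(H)\,d/\ln d$ vertices. If $C$ is large, then $p=\log d-\log\log d+C$ satisfies
$$3^{p-1}\ge3d,\qquad(2/3)^p\le1/3,\qquad2^p\ge3C_0\,d/\ln d .$$
If some $x_v>2/3$, then $\sum_{u\in N[v]}x_u^p\le x_v+3^{1-p}d(1-x_v)\le1$, and we delete $N[v]$. Otherwise each of the following three classes contributes at most $\alpha(G)/3$ to $\sum_vx_v^p$.

The vertices with $1/2<x_v\le2/3$ form a stable set, so they contribute at most $(2/3)^p\alpha(G)$. The vertices with $1/3<x_v\le1/2$ induce a triangle-free graph. Its degrees are at most $d$, since no element lies in three of their sets, so they contribute at most $2^{-p}C_0\alpha(G)d/\ln d$. Finally, the closed neighborhoods of a maximal stable set cover $V$, whence $\sum_vx_v\le d\,\alpha(G)$ by (2.1). So the vertices with $x_v\le1/3$ contribute at most $3^{1-p}d\,\alpha(G)$. □

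For the theta body, let $\varphi$ be the standard normal density and $\bar\Phi(t)=\int_t^\infty\varphi$. Recall that
$$\frac{\varphi(t)}{2t}\le\bar\Phi(t)\le\frac{\varphi(t)}t\qquad(t\ge1).\tag{2.2}$$

**Lemma 2.1.** *There are constants $C_1$ and $d_0$ with the following property. Let $d\ge d_0$ and $p=\tau(d)+C_1$, and define $t(\xi)$ for $0<\xi<1$ by $\bar\Phi(t(\xi))=\xi^p$. Let $0<\eta\le\xi$ and $\xi+\eta\le1$, and let $X,Y$ be jointly Gaussian standard normal variables with correlation $-\rho$, where*
$$\rho=\sqrt{\frac{\xi\eta}{(1-\xi)(1-\eta)}} .$$
*Then $\Pr[\,Y\ge t(\eta)\mid X\ge t(\xi)\,]\le\eta/d$.*

*Proof.* We choose $C_1\ge1$ first and $d_0$ afterwards, so we may assume that $p$ is large and $p\le\ln d$.

Suppose that $\eta\le1/16$. Since $\Pr[Y\ge t(\eta)\mid X=s]$ is nonincreasing in $s$, the probability in question is at most $\eta^p\le16^{1-p}\eta$. This is at most $\eta/d$, because $p-1\ge2q\ln d\ge\frac14\log d$.

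Now let $\eta>1/16$, so that $\xi$ and $\eta$ lie in $J=[1/16,15/16]$. By (2.2), uniformly for $s\in J$ and with absolute implied constants,
$$\tfrac12t(s)^2+\ln t(s)=p\ln(1/s)+O(1),\qquad\ln t(s)=\tfrac12\ln p+O(1).\tag{2.3}$$
In particular $t(s)\ge1$. If $\rho=1$, then $Y=-X$ and the probability is zero. So assume $\rho<1$, which implies $\eta<1/2$.

We first reduce the estimate to the case $\xi=\eta$. Differentiating the definition of $t$ and using (2.2) gives $t'(s)\ge-p/(s\,t(s))$. Hence
$$\frac{\mathrm d}{\mathrm ds}\ln\frac{s\,t(s)^2}{1-s}\ge\frac1s\Big(\frac1{1-s}-\frac{2p}{t(s)^2}\Big).$$
As $\ln(1/s)-(1-s)$ has a positive minimum on $J$, (2.3) shows that the right side is positive for large $p$. With $\rho_0=\eta/(1-\eta)$ we conclude that $\rho\,t(\xi)\ge\rho_0\,t(\eta)$. Also $\rho\ge\rho_0$. Writing $t=t(\eta)$, we can therefore bound the probability by
$$\bar\Phi\Big(\frac{t+\rho\,t(\xi)}{\sqrt{1-\rho^2}}\Big)\le\bar\Phi\Big(\frac{(1+\rho_0)\,t}{\sqrt{1-\rho_0^2}}\Big)=\bar\Phi\Big(\frac t{\sqrt{1-2\eta}}\Big)\le\frac1t\exp\Big(-\frac{t^2}{2(1-2\eta)}\Big).$$
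This is at most $1/(16d)\le\eta/d$ provided that
$$\tfrac12t^2+\ln t\ge(1-2\eta)\ln(16d)+2\eta\ln t .$$
By (2.3) and $p\le\ln d$, it suffices that
$$p\ge F_1(\eta)\ln d+F_2(\eta)\ln\ln d+C_2,\qquad F_1(\eta)=\frac{1-2\eta}{\ln(1/\eta)},\quad F_2(\eta)=\frac{\eta}{\ln(1/\eta)},\tag{2.4}$$
where $C_2$ is absolute.

The derivative $F_1'(\eta)$ equals $1-2\eta(1+\ln(1/\eta))$ divided by $\eta\ln^2(1/\eta)$. The numerator has negative derivative and vanishes at $q$, and $F_1(q)=2q$. So on $[1/16,1/2]$ we have
$$F_1(\eta)\le2q-c(\eta-q)^2,\qquad F_2(\eta)\le F_2(q)+O(|\eta-q|)$$
for some absolute $c>0$. Thus the right side of (2.4) is at most $\tau(d)+C_2+O((\ln\ln d)^2/\ln d)$, and (2.4) holds for a suitable $C_1$. □

*Proof of Theorem 1.1(a).* Enlarging $C$, we may assume $d\ge d_0$. Let $p$ and $t$ be as in Lemma 2.1, and let $x\in\mathrm{TH}(G)$ with associated matrix $X$. We construct a random stable set $I$. Vertices with $x_v=0$ are discarded. Vertices with $x_v=1$ are put into $I$; all their neighbors have been discarded.

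For the remaining vertices, take a centered Gaussian vector with covariance matrix $X-xx^T$, and scale its coordinates $Y_v$ to variance 1. For adjacent $u,v$ the covariance before scaling is $-x_ux_v$, so the correlation is the one in Lemma 2.1. Call $v$ *active* if $Y_v\ge t(x_v)$. Put $v$ into $I$ if it is active and has no active neighbor $u$ with $x_u\le x_v$.

Then $I$ is stable. By Lemma 2.1 and (2.1),
$$\Pr[v\in I]\ge x_v^p\Big(1-\sum_{u\in N(v)}\frac{x_u}d\Big)\ge x_v^{p+1}.$$
Since $P_{\mathcal S}(G)$ is down-monotone, it contains $(x_v^{p'})_{v\in V}$ for all $p'\ge p+1$. □

Note that conflicts are resolved in favor of the vertex with the *smaller* coordinate. This is what restricts Lemma 2.1 to $\eta\le\xi$.

## 3 The geometric rank and polynomial-time separation

Fix $0<\xi<1/2$ and put $\kappa=1/(1-2\xi)>1$. For $a=\bar\Phi(t)$ let $\Gamma(a)=\Pr[X\ge t,\,Y\ge t]$, where $X,Y$ are jointly Gaussian standard normal variables with correlation $-\xi/(1-\xi)$. We use the following result on weighted graphs.

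**Proposition 3.1** ([AKS11]). *Assume the Unique Games Conjecture, and let $\delta>0$. Given a finite set $W$ and a symmetric probability distribution $\pi$ on $W\times W$ with marginal $w$, it is $\mathbb{NP}$-hard to distinguish the following cases.*

*Yes: there is $I\subset W$ with $w(I)\ge\xi-\delta$ and $\pi(I\times I)=0$.*

*No: $\pi(A\times A)\ge\Gamma(w(A))-\delta$ for all $A\subset W$.*

We will replace each element of $W$ by many copies and sample few edges. A set of copies is then described by a function $f:W\to[0,1]$, and the number of sets with given $f$ is governed by
$$\mathcal E(f)=\sum_{v\in W}w(v)f(v)\ln\frac e{f(v)} .$$
This quantity is large compared with the mean of $f$ only if $f$ is spread thinly. The next lemma shows that $f$ then spans correspondingly more edges. For $0<a\le1$ let
$$\psi(a)=a^\kappa\big(\ln(e/a)\big)^{(\kappa-1)/2}=a^{(\kappa+1)/2}\big(a\ln(e/a)\big)^{(\kappa-1)/2}.$$

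**Lemma 3.2.** *There is $c=c(\xi)>0$ such that in the No case, for all $0<\beta\le1$ and all $f:W\to[0,1]$ with $\sum_vw(v)f(v)\ge\beta$,*
$$\sum_{u,v\in W}\pi(u,v)f(u)f(v)\ge c\,\psi(\beta)\,\mathcal E(f)-\delta .$$

*Proof.* All constants in this proof depend only on $\xi$. We claim that
$$\Gamma(a)\ge c_1\,a\,\psi(a)\qquad(0<a\le1).\tag{3.1}$$
Let $a=\bar\Phi(t)$ with $t\ge1$. On the square $[t,t+1/t]^2$ the density of $(X,Y)$ is at least a constant times $e^{-(1+\kappa)t^2/2}$. By (2.2), $e^{-t^2/2}\ge at$ and $t^2=\Omega(\ln(e/a))$. Hence $\Gamma(a)=\Omega(a^{1+\kappa}t^{\kappa-1})=\Omega(a\psi(a))$. For $t<1$, $\Gamma(a)$ is bounded away from zero. This proves (3.1).

For $j\ge0$ let $A_j=\{v:2^{-j-1}<f(v)\le2^{-j}\}$ and $a_j=w(A_j)$. Since $s\ln(e/s)$ increases on $]0,1]$, we have $\mathcal E(f)\le\sum_j(j+1)2^{-j}a_j$. As $\sum_j\frac1{2(j+1)^2}<1$, there is a $j$ with
$$a_j\ge\lambda_j\,\mathcal E(f)\ge\lambda_j\beta,\qquad\text{where }\lambda_j=\frac{2^{j-1}}{(j+1)^3}.$$
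Let $\lambda=\min_i\lambda_i\in\,]0,1[$. Then $a_j\ln(e/a_j)\ge\lambda\beta\ln(e/\beta)$, and so
$$\psi(a_j)\ge\lambda_j^{(\kappa+1)/2}\lambda^{(\kappa-1)/2}\psi(\beta).$$
Keeping only the terms with $u,v\in A_j$ and using (3.1), we obtain
$$\sum_{u,v}\pi(u,v)f(u)f(v)\ge4^{-j-1}\Gamma(a_j)-\delta\ge c_1\lambda^{(\kappa-1)/2}\,4^{-j-1}\lambda_j^{(\kappa+3)/2}\,\psi(\beta)\,\mathcal E(f)-\delta .$$
Since $(\kappa+3)/2>2$, the numbers $4^{-j-1}\lambda_j^{(\kappa+3)/2}$ are bounded away from zero. □

*Proof of Theorem 1.2.* Put $\beta=C'd^{-1/\kappa}(\ln d)^{-\xi}$. Since $\kappa\xi=(\kappa-1)/2$, we can choose $C'=C'(\xi)$ so that $c\,\psi(\beta)\,d\ge16$ for all large $d$. Apply Proposition 3.1 with $\delta=\min\{\epsilon/2,\beta/d\}$. Let $M=8K|W|^2$, where the integer $K$ is sufficiently large in terms of $\xi$, $d$ and $\epsilon$.

Replace each $v\in W$ by a set $U_v$ of $\lceil Mw(v)\rceil$ points. The union $U$ of these disjoint sets has $n$ points, where $M\le n\le M+|W|$. Draw $m=dM/8$ independent pairs, each by choosing $(u,v)$ according to $\pi$ and then independent uniform points of $U_u$ and $U_v$. Call a point *bad* if it lies in more than $d$ pairs or is paired with itself. Let $G$ be the graph on $U$ whose edges are the pairs containing no bad point. Its maximum degree is at most $d$.

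In the Yes case, $\bigcup_{v\in I}U_v$ is stable for every outcome. It has at least $(\xi-\delta)M\ge(\xi-\epsilon)n$ points.

Consider the No case. A point lies in a given pair with probability at most $2/M$, hence in more than $d$ pairs with probability at most $\binom md(2/M)^d\le(e/4)^d$. The expected number of points paired with themselves is at most $m|W|/M=d|W|/8$. For large $d$ and $K$, Markov's inequality shows that with probability at least $0.9$ there are at most $\beta M$ bad points.

Let $T\subset U$ have at least $2\beta M$ points, and define its *profile* by $f(v)=|T\cap U_v|/|U_v|$. Then $\sum_vw(v)f(v)\ge(|T|-|W|)/M\ge\beta$. By Lemma 3.2, the probability that $T$ contains none of the pairs is at most
$$\exp\big(-m\,(c\,\psi(\beta)\mathcal E(f)-\delta)\big)\le\exp\big(-2M\mathcal E(f)+\beta M/8\big).$$
The number of sets with profile $f$ is
$$\prod_v\binom{|U_v|}{f(v)|U_v|}\le\exp\big(M\mathcal E(f)+|W|\big).$$
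There are at most $(M+1)^{|W|}$ profiles, and $\mathcal E(f)\ge\beta$. So the probability that some such $T$ contains no pair is at most
$$(M+1)^{|W|}\exp\big(|W|-7\beta M/8\big)\le0.1 .$$
A stable set of $G$ contains no pair once its bad points are removed. Hence $\alpha(G)\le3\beta n$ with probability at least $0.8$.

With $C_\xi=3C'$, an algorithm as in the assertion would thus accept Yes instances always and reject No instances with probability at least $0.8$. This gives $\mathbb{NP}\subset\mathrm{co}\,\mathbb{RP}$, and hence $\mathbb{NP}=\mathbb{ZPP}$. □

*Proof of Theorem 1.1(b).* We may assume that $d$ is large and that $p=g_d(\mathcal P)$ is finite. Let $G$ have $n$ vertices and maximum degree at most $d$. Since $P(G)$ lies between the standard simplex and the unit cube, we can compute $\max_{x\in P(G)}\sum_vx_v$ to within $n/(2d)$ in polynomial time [GLS93]. Accept $G$ if the result is at least $(q-3/(2d))n$.

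Every graph with $\alpha(G)\ge(q-1/d)n$ is accepted. Conversely, if $G$ is accepted, then some $x\in P(G)$ has average coordinate at least $q-2/d$. By convexity,
$$\alpha(G)\ge\sum_vx_v^p\ge(q-2/d)^p\,n .$$
Theorem 1.2, with $\xi=q$ and $\epsilon=1/d$, therefore implies $(q-2/d)^p\le C_q\,d^{-(1-2q)}(\ln d)^{-q}$. Thus
$$p\ge\frac{(1-2q)\ln d+q\ln\ln d-\ln C_q}{\ln(1/q)+O(1/d)}=\tau(d)-O(1).\qquad\square$$

## 4 The geometric rank and the size of linear relaxations

Let $\mathcal P$ be a hereditary scheme. For a graph $G$ and $S\subset V$ put $h(S)=\max_{x\in P(G)}\sum_{v\in S}x_v$. By heredity and convexity, for $0<\xi<1$,
$$h(S)\ge\xi|S|\quad\Longrightarrow\quad g(P(G[S]))\ge\frac{\log\big(|S|/\alpha(G[S])\big)}{\log(1/\xi)} .\tag{4.1}$$
Each proof below constructs a graph $G$ and applies (4.1) to a random set $S$. We start with the case without auxiliary variables.

*Proof of Theorem 1.4(b).* Since $g\ge1$, we may assume that $\Delta=\lfloor(n/4k)^{1/8}\rfloor$ is large. Let $H$ be a random graph on $m=k\Delta^4$ vertices with edge probability $\Delta/m$. The probability that some set of $j\le6k$ vertices spans at least $2j$ edges is at most
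$$\sum_{j=1}^{6k}\Big(\frac{em}j\Big)^j\Big(\frac{ej\Delta}{4m}\Big)^{2j}\le\sum_{j\ge1}\Big(\frac8{\Delta^2}\Big)^j .$$
The probability of a stable set of size $j=\lceil m/\sqrt\Delta\rceil$ is at most $(e\sqrt\Delta\,e^{-\sqrt\Delta/3})^j$. Both are small, so we can fix $H$ such that $\alpha(H)\le m/\sqrt\Delta$ and any $6k$ vertices induce a 3-degenerate, hence 4-colorable, graph. In particular, $H$ can be colored with $B=4\Delta^4$ colors.

Replace each vertex of $H$ by a stable set of $B$ copies, joining all copies of adjacent vertices. Add isolated vertices to obtain a $B$-colorable graph $G$ on $n$ vertices. Let $S$ contain one uniformly random copy of each vertex of $H$, so that $G[S]\cong H$.

Consider a facet inequality $a^Tx\le b$ of $P(G)$, and let $a^+$ be the positive part of $a$. Every stable set has $a^+$-weight at most $b$. If $b=0$, then $a^+=0$ and all nonnegative vectors satisfy the inequality. Otherwise scale to $b=1$. The total weight is then at most $B$, so at most $kB$ vertices are *heavy*, meaning $a_v^+>1/k$.

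The number of heavy vertices in $S$ is a sum of independent $[0,1]$-valued variables with mean at most $k$. So is $k$ times the weight of the other vertices in $S$. By Chernoff's bound, each exceeds $6k$ with probability at most $(e/6)^{6k}<2^{-6k}$. Hence there is an $S$ for which neither does, for any of the facets.

The heavy vertices of this $S$ are covered by four stable sets, so $S$ has weight at most $4+6$. Thus $\frac1{10}$ times the incidence vector of $S$ lies in $P(G)$, and (4.1) gives rank at least $\log\Delta/(2\log10)$. □

For auxiliary variables we use graphs of the type introduced in [FGL+96]. The vertices are partial $\pm1$-assignments to a finite set $Z$ of variables, and two of them are adjacent if they contradict each other. For $z\in\{-1,1\}^Z$ let $I_z$ be the set of vertices that agree with $z$. The stable sets are exactly the subsets of the sets $I_z$.

We write $\mathbb E$ for the average over $z$, and put $z^T=\prod_{i\in T}z_i$ and $\hat a(T)=\mathbb E[a\,z^T]$ for $T\subset Z$. A *density* is a function $a\ge0$ with $\mathbb Ea=1$. The next lemma is a form of Yannakakis' factorization argument [Yan91], cf. [CLRS16].

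**Lemma 4.1.** *Let $G$ be such a graph on $n$ vertices, and let $P(G)$ have size at most $R$. There is a family of at most $R$ densities, each bounded by $2Rn$, with the following property. If $\eta\ge0$ and a real function $D$ of $z$ satisfies $\mathbb ED=1$ and $\mathbb E[Da]\ge-\eta$ for all $a$ in the family, then for all $S\subset V$,*
$$h(S)\ge\mathbb E\big[D\,|I_z\cap S|\big]-1-\eta(|S|+1).$$

*Proof.* For each $z$ choose a solution of the linear system that projects to the incidence vector of $I_z$. Let $s_j(z)\ge0$ be its slack in the $j$th inequality. Omit those $s_j$ that vanish identically, and scale the others to have maximum 1. By linear programming duality,
$$h(S)-|I_z\cap S|=\sum_jc_j\,s_j(z)$$
with coefficients $c_j\ge0$ depending on $S$. Evaluating at a maximizer of $s_j$ gives $c_j\le n$.

Put $\theta=1/(Rn)$ and $a_j=(s_j+\theta)/\mathbb E[s_j+\theta]$. These are densities bounded by $2Rn$. Since $\theta\sum_jc_j\le1$, the function $h(S)+1-|I_z\cap S|$ is a nonnegative combination of the $a_j$ and the constant 1. Averaging shows that its coefficients sum to at most $|S|+1$. Now multiply by $D$ and average. □

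*Proof of Theorem 1.4(a).* Let $t$ be large and $Q=2^{t-1}$. Let $\mathbb F$ be the field with $Q^4$ elements, and fix distinct $c_1,\dots,c_t\in\mathbb F$. The set of variables is $Z=\{1,\dots,t\}\times\mathbb F$, regarded as $t$ rows. Each affine function $\ell:\mathbb F\to\mathbb F$ defines a *line* $C_\ell=\{(i,\ell(c_i)):1\le i\le t\}$. There are $Q^8$ lines, and two of them share at most one variable. The vertices of $G$ are all assignments to lines, so $n=2Q^9$. Put $R=n^r$.

The assignments to a line fall into $Q$ pairs $\{b,-b\}$. Select each line independently with probability $Q^{-2}$, and choose one pair uniformly for each selected line. Let $S$ be the union of the chosen pairs. For fixed $z$, the number $|I_z\cap S|$ is binomial with mean $Q^5$, so it exceeds $2Q^5$ with probability at most $e^{-Q^5/3}$. There are $2^{tQ^4}$ choices of $z$. Hence, with probability tending to 1 as $t\to\infty$,
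$$|S|\ge Q^6\qquad\text{and}\qquad\alpha(G[S])\le2Q^5 .\tag{4.2}$$

For a selected line let $\chi_\ell(z)$ indicate that $z$ agrees with a member of the chosen pair. With $k=20r$ put
$$D=1+\frac1k\sum_{\ell\text{ selected}}(Q\chi_\ell-1).$$
Each $\chi_\ell$ has mean $1/Q$, even after fixing one variable. So the $\chi_\ell$ are pairwise independent. Consequently $\mathbb ED=1$ and
$$\mathbb E\big[D\,|I_z\cap S|\big]=\frac{|S|}2\Big(\frac1Q+\frac1k\Big(1-\frac1Q\Big)\Big)\ge\frac{|S|}{2k}.\tag{4.3}$$

Fix a density $a$ from Lemma 4.1. We show that $\mathbb E[Da]<0$ is very unlikely. Write $\mathbb E[Da]=1-\frac1k\sum_\ell Y_\ell$, where $Y_\ell=1-Q\,\mathbb E[a\chi_\ell]$ for selected lines and $Y_\ell=0$ otherwise. As functions of the random set $S$, the $Y_\ell$ are independent, have mean zero, and are at most 1. For the pair $\{b,-b\}$ we have $Q\chi_\ell(z)=\sum_Tb^Tz^T$, summed over the subsets $T\subset C_\ell$ of even size. Hence
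$$\operatorname{Var}Y_\ell=Q^{-2}\sum_{\emptyset\ne T\subset C_\ell,\ |T|\text{ even}}\hat a(T)^2 .\tag{4.4}$$

Fix a nonempty set of rows of even size. Let $T_\ell$ be the part of $C_\ell$ in these rows, and $T'_\ell$ its part in the first two of them. Put
$$\mu^2=\sum_\ell\hat a(T_\ell)^2,\qquad f=\sum_\ell\hat a(T_\ell)\,z^{T_\ell},\qquad\tilde f=\sum_\ell|\hat a(T_\ell)|\,z^{T'_\ell}.$$
Let $m$ be the least even integer with $m\ge\log(2Rn)$, so $m=O(rt)$. If a product of monomials $z^{T_\ell}$ is identically 1, then so is the corresponding product of the $z^{T'_\ell}$. Expanding the powers gives $\mathbb Ef^m\le\mathbb E\tilde f^m$. The pairs $T'_\ell$ are distinct, so $\tilde f$ is a quadratic polynomial with $\mathbb E\tilde f^2=\mu^2$. Bonami's inequality [OD14, Chapter 9] gives $(\mathbb E\tilde f^m)^{1/m}\le(m-1)\mu$. By Jensen's inequality,
$$\mu^2=\mathbb E[af]\le\big(\mathbb E[af^m]\big)^{1/m}\le(2Rn)^{1/m}\,m\mu\le2m\mu .$$
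Thus $\mu\le2m$. There are fewer than $Q$ such sets of rows, so (4.4) yields
$$\sum_\ell\operatorname{Var}Y_\ell\le4m^2/Q\le Q^{-1/2}$$
for large $t$.

For $y\le1$ and $\theta>0$ we have $e^{\theta y}\le1+\theta y+e^\theta y^2$. Taking $e^\theta=Q^{1/2}$, we obtain
$$\Pr\Big[\sum_\ell Y_\ell>k\Big]\le\exp\Big(e^\theta\sum_\ell\operatorname{Var}Y_\ell-\theta k\Big)\le e\,Q^{-10r}.$$
There are at most $(2Q^9)^r$ densities. So for large $t$ some $S$ satisfies (4.2) and has $\mathbb E[Da]\ge0$ for all of them. Lemma 4.1 and (4.3) give $h(S)\ge|S|/(40r)-1\ge|S|/(50r)$. By (4.1), the graph $H=G[S]$ satisfies
$$g(P(H))\ge\frac{\log(Q/2)}{\log(50r)}\ge\frac{\log n}{10\log(50r)},$$
and $Q^6\le|V(H)|\le n$. □

For Theorem 1.3(c) the average coordinate must be close to $1/2$. The required function $D$ comes from a construction of [CMM09], which is particularly simple for a fixed number of variables.

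**Lemma 4.2.** *Let $d\ge3$ and $l\ge d+1$, and let $H$ be a graph of maximum degree at most $d$ whose girth is sufficiently large in terms of $d$ and $l$. Then there is a function $D$ on $\{-1,1\}^{V(H)}$ such that*

*(i) $\mathbb ED=1$, and $|\hat D(T)|\le1$ for all $T$;*

*(ii) $\mathbb E[Da]\ge0$ whenever $a\ge0$ depends on at most $l$ variables;*

*(iii) $\mathbb E[D\chi_v]\ge1/2-1/d$ for all $v$, where $\chi_v$ indicates that $z_v=1$ and $z_u=-1$ for all $u\in N(v)$.*

*Proof.* Choose $\mu\in\,]0,1[$ so that two standard normal variables with correlation $-(1-\mu)^2$ have equal signs with probability at most $1/d^2$. Choose $L\in\mathbb N$ with $l(1-\mu)^L\le\mu$, and let the girth exceed $l^2L$. Define $K(v,v)=1$, and for $u\ne v$,
$$K(u,v)=\begin{cases}(1-\mu)(\mu-1)^{\operatorname{dist}(u,v)}&\text{if }\operatorname{dist}(u,v)\le L,\\0&\text{otherwise.}\end{cases}$$

Let $|T|\le l$. The vertices of $T$, together with the shortest paths of length at most $L$ between them, form a forest $F$. The matrix with entries $(\mu-1)^{\operatorname{dist}_F(u,v)}$, and zero between components, is the correlation matrix of a $\pm1$-valued Markov chain on $F$. So it is positive semidefinite. On $T$, the matrix $K$ is the sum of $1-\mu$ times this matrix, $\mu$ times the identity, and a matrix with entries of absolute value at most $(1-\mu)^L\le\mu/l$. Hence $K$ is positive semidefinite on $T$.

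Let $\nu_T$ be the distribution of the signs of a centered Gaussian vector on $T$ with covariances $K$. These distributions are consistent under taking marginals. Define $\hat D(T)$ as the mean of $z^T$ under $\nu_T$ for $|T|\le l$, and as 0 otherwise. If $a$ depends only on the variables in $T$ and $|T|\le l$, then $\mathbb E[Da]$ is the mean of $a$ under $\nu_T$. This gives (i) and (ii). A union bound over the neighbors of $v$ gives (iii). □

*Proof of Theorem 1.3(c).* We may assume that $d$ is large. Let $P(G)$ have size at most $|V|^r$ for large $G$, where $r\in\mathbb N$, and put $l=r(d+1)$. By [Bol81] there are $d$-regular graphs $H$ of arbitrarily large girth with $\alpha(H)\le2m\ln d/d$, where $m=|V(H)|\ge2d$. Fix one to which Lemma 4.2 applies, and put $\delta=2^{-m}/(m+1)$. Implied constants may depend on these data, while $M\to\infty$.

Let $Z=V(H)\times\{1,\dots,M\}$. For each $v\in V(H)$ and each map $\iota:N[v]\to\{1,\dots,M\}$, the graph $G$ has a vertex that assigns $1$ to $(v,\iota(v))$ and $-1$ to all $(u,\iota(u))$ with $u\in N(v)$. Then $n=mM^{d+1}$, and $R=n^r=O(M^l)$. A map $\iota:V(H)\to\{1,\dots,M\}$ selects a set $Z_\iota=\{(v,\iota(v)):v\in V(H)\}$ of variables. By restriction it also selects a set $S_\iota$ of $m$ vertices, and $G[S_\iota]\cong H$.

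Let $a$ be a density from Lemma 4.1. Among the sets $T$ with $|T|\le m$ and $|\hat a(T)|\ge\delta$, choose a maximal family $T_1,\dots,T_b$ that is linearly independent over $\mathbb F_2$. The $z^{T_i}$ are independent uniform signs. So for $f=\sum_i\operatorname{sign}(\hat a(T_i))\,z^{T_i}$, Jensen's inequality gives
$$e^{\delta^2b}\le\mathbb E\big[a\,e^{\delta f}\big]\le2Rn\,e^{\delta^2b/2}.$$
Hence $J_a=T_1\cup\dots\cup T_b$ has $O(\log M)$ elements. By maximality, $|\hat a(T)|<\delta$ whenever $|T|\le m$ and $T\not\subset J_a$.

For uniformly random $\iota$, the probability that $|Z_\iota\cap J_a|>l$ is at most $(|J_a|/M)^{l+1}=o(1/R)$. So we can fix $\iota$ with $|Z_\iota\cap J_a|\le l$ for all $a$.

Regard the function $D$ of Lemma 4.2 as a function of the variables in $Z_\iota$. Let $\bar a\ge0$ be the conditional expectation of $a$ given the variables in $Z_\iota\cap J_a$. By (i) and (ii),
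$$\mathbb E[Da]=\mathbb E[D\bar a]+\sum_{T\subset Z_\iota,\ T\not\subset J_a}\hat D(T)\hat a(T)\ge-2^m\delta=-\frac1{m+1}.$$
Lemma 4.1 and (iii) now give $h(S_\iota)\ge(1/2-1/d)m-2\ge(1/2-2/d)m$. By (4.1),
$$g_d(\mathcal P)\ge\frac{\log\big(d/(2\ln d)\big)}{1-\log(1-4/d)}\ge\log d-\log\log d-C$$
with an absolute constant $C$. □
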